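# Influence Minimization in Subquadratic Time via Compressed Source-Integrated Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms with guarantees for node blocking under the Independent Cascade model maximize the common-path lower bound on influence reduction. Their worst-case time bounds are quadratic, even on sparse graphs in the standard weighted cascade setting. We break this barrier on every network whose incoming probabilities sum to at most one. The key is a structural theorem: in any such digraph, a reverse sample has expected size $O(n^{1/3})$ once its nearly deterministic chains are contracted, and this order is sharp. We draw the contracted sample directly and integrate the source edges on it. This gives the usual $1-1/e-\varepsilon$ guarantee in expected time $\tilde O(m+n^{5/3})$, for all budgets and source probabilities. The time is $\tilde O(m+n^{4/3})$ when the optimal lower-bound value is at least the budget. The index supports edge updates in polylogarithmic time. For unrestricted probabilities, the directed cycle hypothesis forces time $m^{3/2-o(1)}$ even for one blocker.

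## I. Introduction

Node blocking asks which $k$ vertices to delete so that a cascade from known sources reaches as few vertices as possible. Under the Independent Cascade (IC) model [2], the influence reduction $D$ is not submodular [3]. Algorithms with guarantees therefore maximize a submodular lower bound $L$, which counts the targets that some blocker protects by itself [4], [5]. They have become much faster in practice, most recently through the source-integrated sampler SIG of Chen and Wang [1] and the reverse flow sketches of [6]. Their main benchmark is the *weighted cascade* setting, $p_{uv}=1/d^-(v)$.

The worst case has stayed quadratic. Let a source point to $r$ leaves and to the head of a directed path on $r$ vertices. Give the head $r-1$ further in-neighbors that are never active. Under weighted cascade, no single blocker saves more than one vertex in expectation, so the known analyses call for $\Omega(r)$ samples. Both a forward cascade and a reverse sample have expected size $\Omega(r)$. Influence maximization, by contrast, takes nearly linear time [7], [9], [10].

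The reverse samples in this example are long but contain little randomness. Our key observation is that this holds on every weighted cascade network. A live path with many uncertain steps must survive both backward from its last vertex and forward from its first. We bound the first event at every vertex and the second on average, with no assumption on out-degrees.

This leads to CSIG (Compressed Source-Integrated Greedy). Write $\mathrm{OPT}_L$ for the optimum of $L$. Our contributions are the following.

- We prove that in every weighted cascade digraph, a reverse sample contains in expectation at most $18n^{1/3}$ vertices of in-degree other than one. The order is sharp, and the theorem extends to all incoming probabilities that sum to at most one (Theorem 2).
- We show that source integration keeps sample weights, with high probability, below $\tilde O(n^{1/3})$ times the largest activation probability, however small that is (Theorem 3).
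- For fixed $\varepsilon$, CSIG finds $B$ with $D(B)\ge(1-1/e-\varepsilon)\mathrm{OPT}_L$ in expected time
$$\tilde O\big(m+n+n^{4/3}\min\{k/\mathrm{OPT}_L,\ n^{1/3}\}\big).$$
To our knowledge this is the first subquadratic bound. The term $m+n$ is paid once, after which each edge change costs $\tilde O(1)$ (Theorems 4 and 5). This addresses the evolving-network question raised in [1].
- Under the directed cycle hypothesis, neither the static nor the dynamic bound extends to unrestricted probabilities (Theorems 6 and 7).

**Outline.** Section II discusses earlier work and Section III fixes notation. Section IV describes CSIG, which Section V analyzes. Section VI proves the lower bounds, and Section VII concludes.

## II. Related Work

Three lines of work bear on our results.

*a) Influence Minimization:* Xie et al. score blockers with dominator trees [3]. SandIMIN introduced $L$ [4], and CBFM refined its forward sampling [5]. SIG samples backward and averages over source outcomes on a dominator tree [1]. We use its description of common-path sets by lowest common ancestors. The best earlier time bound we know is $\tilde O(k(n+m)\bar\sigma/(\varepsilon^2\mathrm{OPT}_L))$ [6], where $\bar\sigma$ is a degree-weighted mean of single-vertex influence. In the example above, $\bar\sigma=\Theta(n)$.

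*b) Influence Maximization:* Reverse sampling is due to Borgs et al. [7]. Guo et al. skip dead edges by subset sampling [8], while we also skip reached vertices. Recent algorithms remove the dependence on $k$ [9], [10]. In maximization, large reverse samples imply a large optimum, which is false for blocking. Dynamic maximization is studied in [11], [12]. Our halving search for the optimum follows [13].

*c) Critical Percolation:* The scale $n^{1/3}$ is classical for critical random graphs [14] and random digraphs [15]. The undirected argument uses the fact that every vertex of a large component has a large component. This fails for directed reachability. Lemma 3 below is a version of Kolmogorov's survival estimate for branching processes. Splitting a path into two arms is a standard use of the BK inequality [17]. The exponential moment of cluster size in the proof of Theorem 3 is of the type proved by Aizenman and Newman [18]. The main new ingredient is the averaged forward estimate of Lemma 4.

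## III. Preliminaries

### A. Notation

Let $G=(V,E)$ be a simple digraph with $m$ edges, probabilities $p_e$ and sources $S$. Put $C=V\setminus S$ and $n=|C|\ge2$. Each edge is *live* independently with its probability, and a vertex is *active* if a live path reaches it from $S$. Absent edges have probability zero.

Let $H$ be the live graph on $C$. The *reverse region* $R_t$ consists of $t$ and all vertices that reach $t$ in $H$. A vertex $a\in C$ is a *successful entry* if it has a live edge from $S$. These events have probabilities $q_a$ and are independent of each other and of $H$. Put
$$\pi(R)=1-\prod_{a\in R}(1-q_a),\qquad \pi_t=\mathbb E\,\pi(R_t).$$
Thus $\pi_t$ is the probability that $t$ is active.

**Definition 1 (Normalized Instance).** An instance is *normalized* if $\sum_{u\in C}p_{uv}\le1$ for every $v\in C$. Source edges are unrestricted.

Every weighted cascade instance is normalized. Arithmetic and uniform random reals have unit cost, and $\tilde O$ hides factors polylogarithmic in $|V|/\varepsilon$.

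### B. Problem Specification

For $B\subseteq C$, let $D(B)$ be the expected decrease in the number of active vertices when $B$ is deleted.

**Definition 2 (Common-Path Bound [4]).** For active $t\in C$, let $\mathrm{CP}(t)$ be the set of vertices of $C$ that lie on all live paths from $S$ to $t$. For inactive $t$ it is empty. Define
$$L(B)=\sum_{t\in C}\Pr[B\cap\mathrm{CP}(t)\ne\varnothing],\qquad \mathrm{OPT}_L=\max_{|B|\le k}L(B).$$

The function $L$ is a weighted coverage function, it equals $D$ on singletons, and
$$\sum_{v\in B}\pi_v\le L(B)\le D(B).\tag{1}$$

**Problem 1.** Given $1\le k\le n$ and $\varepsilon>0$, find $B\subseteq C$ with $|B|\le k$ and $D(B)\ge(1-1/e-\varepsilon)\mathrm{OPT}_L$.

This is the guarantee that maximizing $L$ provides in [4]–[6]. We assume $q_{\max}=\max_aq_a>0$, since otherwise $D=0$.

### C. Correlation and Concentration

**Lemma 1 (Harris [16]; van den Berg and Kesten [17]).** For increasing events $E_i$ of independent edges,
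$$\Pr\Big[\bigcup_iE_i\Big]\le1-\prod_i(1-\Pr[E_i]).$$
The probability that $E_1$ and $E_2$ are witnessed by disjoint sets of live edges is at most $\Pr[E_1]\Pr[E_2]$.

**Lemma 2 (Bernstein).** Let $Y$ be a sum of independent variables in $[0,1]$. For $0<\eta\le1$ and $z>0$,
$$\Pr\big[|Y-\mathbb EY|>\eta\,\mathbb EY+2z/\eta\big]\le2e^{-z}.$$

We also use that greedy selection attains a $1-1/e$ fraction of the optimum of a weighted coverage function [19].

## IV. Compressed Sampling Algorithm

Throughout Sections IV and V, instances are normalized and $\varepsilon\le1/20$. Put
$$\chi=9n^{1/3},\qquad \tau(y)=4\chi y\ln(8n\chi/\varepsilon).$$

### A. Overview

CSIG has three parts.

1. **Build compressed samples.** Explore $R_t$ by intervals and return one weighted common-path set (Section IV-B).
2. **Select blockers.** Run greedy coverage directly on the intervals (Section IV-C).
3. **Reduce the weight range.** If the optimum is small, spend at most $\varepsilon k$ blockers on the vertices most likely to be active (Section IV-D).

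```text
Algorithm 1: CSIG(k, ε)
 1  for Λ = n, n/2, n/4, ... while Λ ≥ k/n^(1/3):
 2      (B, score) ← Select(k, 1, Λ)
 3      if score ≥ Λ: return B
 4  B0 ← ∅;  y ← Σ_a q_a
 5  while y > q_max/k:
 6      estimate every current π_v to within y/8
 7      Y ← vertices whose estimate is at least 3y/8
 8      if |B0| + |Y| > εk: break
 9      silence Y;  B0 ← B0 ∪ Y;  y ← y/2
10  (B1, score) ← Select(k − |B0|, τ(y), εky)
11  undo the silencing and return B0 ∪ B1
```

Here $q_{\max}$ refers to the input instance.

### B. Building Compressed Samples

**The index.** For each $v$ with an in-edge in $G[C]$, fix one of largest probability as its *default edge*. A *deviation* at $v$ is a dead default edge or a live non-default in-edge in $G[C]$.

Make the tail of the default edge the parent of $v$. Omit one parent link from each resulting cycle. This gives a rooted forest in which every default edge has both ends in one tree. Partition the forest into heavy paths, so that each vertex-to-root path meets $O(\log n)$ of them [20]. List each path from child to parent.

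Store each path in a balanced search tree. Its nodes hold the products of the values $1-q_v$ and of the probabilities of no deviation. Store the possible deviations at each vertex in the same way. For any interval of these independent events, we can then find the probability that one occurs in $O(\log n)$ time. Comparing prefix products with a uniform number also draws the first event that occurs, with or without conditioning on its existence.

**Exploration.** Start with $t$ on a stack, and keep visited intervals in a search tree. For each popped vertex $u$ that is unvisited:

1. Let $I$ be the longest unvisited interval of its path that starts at $u$.
2. Draw the first vertex $v\in I$ with a deviation. If there is none, let $v$ be the last vertex of $I$.
3. Mark the *run* $[u,v]$ as visited.
4. Draw the live in-edges of $v$ in $G[C]$, conditional on whether it deviates. Record these edges and push their tails.

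When the stack is empty, cut the runs into *pieces* so that the tail of each recorded edge starts a piece. Contract the pieces and reverse the edges. Compute the dominator tree $T$ of this graph, rooted at the piece of $t$ [21].

**Source integration.** Compute $w=\pi(R_t)$ from the products over pieces. If $w=0$, return $(0,\varnothing)$. Otherwise draw the set $\mathcal A$ of pieces containing a successful entry, conditional on $\mathcal A\ne\varnothing$. To do so, draw the first such piece and then treat later pieces independently.

Let $Z$ be the lowest common ancestor of $\mathcal A$ in $T$. Form $X$ from the proper ancestors of $Z$ together with:

- all of $Z$, if $Z\notin\mathcal A$;
- the prefix of $Z$ through its first successful entry, drawn conditionally, if $Z\in\mathcal A$.

Return $(w,X)$, with $X$ stored as disjoint intervals.

### C. Selecting Blockers

$\mathrm{Select}(k',\tau,\Lambda)$ draws
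$$N=\big\lceil 2n\tau(k+5)\ln(n+1)/(\varepsilon^2\Lambda)\big\rceil\tag{2}$$
fresh samples $(w_i,X_i)$ with uniform targets. It makes up to $k'$ greedy choices for
$$\widehat L(B)=\frac nN\sum_i\min\{w_i,\tau\}\,\mathbf 1\{B\cap X_i\ne\varnothing\},$$
and returns the chosen set and its score.

Sort the interval endpoints and keep the marginal gains in a segment tree with range addition and maximum. An interval tree reports the uncovered samples that contain a chosen vertex. Each sample is removed once, so $Q$ intervals take $\tilde O(Q)$ time.

### D. Reducing the Weight Range

To *silence* $v$, set $q_v=0$ and detach its list of in-edges. This has the same effect on activation as blocking $v$. It preserves normalization and increases no activation probability.

Line 6 estimates each $\pi_v$ by averaging $\min\{w,\tau(y)\}$ over $\lceil4000(\tau(y)/y)\ln n\rceil$ fresh samples with target $v$.

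## V. Analysis of Compressed Sampling

We show that the samples are exact, bound their size and weight, and then derive the guarantees of Algorithm 1.

### A. Coverage Representation

**Theorem 1 (Exactness).** For every $t\in C$ and $B\subseteq C$, the sample at $t$ satisfies
$$\mathbb E[w\,\mathbf 1\{B\cap X\ne\varnothing\}]=\Pr[B\cap\mathrm{CP}(t)\ne\varnothing].$$

*Proof.* A run reveals the in-edges of its own vertices with the correct distribution, and reveals nothing else. Hence the exploration generates $H[R_t]$.

In the reversed graph, a piece can be entered only at its first vertex and left only from its last. So for $a$ in a piece $I$, the vertices on all paths from $a$ to $t$ are those in the proper ancestors of $I$ in $T$, together with the prefix of $I$ through $a$. Intersecting these sets over the successful entries gives $\mathrm{CP}(t)$, and this intersection is the set $X$ of Section IV-B.

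Thus, given $H[R_t]$, the set $X$ has the law of $\mathrm{CP}(t)$ conditioned on $t$ being active. That event has conditional probability $w$. ∎

### B. Sample Size

Define the *branching weight* of $v\in C$ by
$$b_v=1-\sum_{u\in C}p_{uv}^2\in[0,1].$$
For a set or a path, $b(\cdot)$ is the total weight of its vertices. Normalization gives
$$1-\max_{u\in C}p_{uv}\le b_v,\qquad \sum_{u\in C}p_{uv}(1-p_{uv})\le b_v.\tag{3}$$
All paths in this subsection are simple and lie in $C$.

**Lemma 3 (Backward Survival).** For $t\in C$ and $x\ge0$, the probability that a live path of weight greater than $x$ ends at $t$ is at most $3/(x+2)$.

*Proof.* We prove the bound for paths inside any $U\subseteq C$ containing $t$, by induction on $|U|$ with the weights held fixed. It is trivial for $x\le1$.

Let $x>1$. Such a path consists of a live edge $(u,t)$ and an independent path in $U\setminus\{t\}$ of weight greater than $x-b_t$. Put $z=\min\{1,3/(x-b_t+2)\}$. By induction and Lemma 1, the probability is at most
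$$P=1-\prod_{u\in C}(1-zp_{ut}).$$

Let $s=\sum_{u\in C}p_{ut}\le1$, and let $e_j$ be the elementary symmetric polynomials in the numbers $zp_{ut}$. Bonferroni's inequality and $3e_3\le e_1e_2\le e_2$ give
$$P\le e_1-\tfrac23e_2=sz-\frac{z^2}{3}\Big(s^2-\sum_up_{ut}^2\Big)\le z-\frac{b_tz^2}{3}.$$
The last step uses $(1-s)z\ge(1-s^2)z^2/3$. Hence
$$P\le\frac1{1/z+b_t/3}\le\frac3{x+2}.\qquad∎$$

No such pointwise bound holds in the forward direction, since a vertex may start a long live path almost surely. The next lemma shows that it holds on average.

**Lemma 4 (Average Forward Survival).** Let $a_v(x)$ be the probability that a live path of weight greater than $x$ starts at $v$. For every $x>0$,
$$A(x):=\sum_{v\in C}b_va_v(x)\le6n/x.$$

*Proof.* For $x\ge0$, removing the first vertex of a path and applying Lemma 1 gives
$$a_u(x+b_u)\le1-\prod_{v\in C}\big(1-p_{uv}a_v(x)\big).$$
Let $\phi(z)=z+z^2/2$. This function is increasing on $[0,1]$, and for $y,z\in[0,1]$,
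$$\phi(y+z-yz)-\phi(y)-\phi(z)=-yz(y+z)+y^2z^2/2\le0.$$
By iteration, $\phi(a_u(x+b_u))\le\sum_v\phi(p_{uv}a_v(x))$. Normalization and the definition of $b_v$ give
$$\sum_{u\in C}\phi(p_{uv}z)\le\phi(z)-b_vz^2/2.$$
Summing over $u$ therefore yields
$$\frac12\sum_vb_va_v(x)^2\le\sum_v\big[\phi(a_v(x))-\phi(a_v(x+b_v))\big].\tag{4}$$

Each $a_v$ is nonincreasing and vanishes for $x\ge n$. The integral of the right side of (4) over $x\ge y$ is thus
$$\sum_v\int_y^{y+b_v}\phi(a_v(x))\,dx\le\tfrac32A(y).$$
Cauchy–Schwarz gives $A(x)^2\le n\sum_vb_va_v(x)^2$. Hence
$$J(y):=\int_y^\infty A(x)^2\,dx\le3nA(y)\qquad(y\ge0).$$

The function $J$ is Lipschitz. Wherever it is positive, $(1/J)'=A^2/J^2\ge1/(9n^2)$ almost everywhere. Thus $J(y)\le9n^2/y$. Since $A$ is nonincreasing,
$$\frac x2A(x)^2\le J(x/2)\le\frac{18n^2}x,$$
which proves the claim. ∎

**Theorem 2 (Cube-Root Bound).** In every normalized instance, $\mathbb E\,b(R_t)\le\chi=9n^{1/3}$ for every $t\in C$.

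*Proof.* Fix $x>0$. Call $v\in R_t$ *near* if some live path from $v$ to $t$ has weight at most $2x+1$, and *far* otherwise.

Consider the walk with $W_0=t$ that moves from $v$ to $u\in C$ with probability $p_{uv}$ and otherwise stops. A path into $t$ is live with the same probability that this walk traces it backward. By a union bound, the expected weight of the near vertices is at most
$$\mathbb E\sum_jb_{W_j}\mathbf 1\{b_{W_0}+\dots+b_{W_j}\le2x+1\}\le2x+1.$$

If $v$ is far, take any live path from $v$ to $t$. Its shortest prefix of weight greater than $x$ has weight at most $x+1$. The remaining vertices form a path into $t$ of weight greater than $x$. The two paths are disjoint, so Lemmas 1 and 3 give
$$\Pr[v\text{ is far}]\le3a_v(x)/x.$$
By Lemma 4,
$$\mathbb E\,b(R_t)\le2x+1+18n/x^2.$$
For $x=(18n)^{1/3}$, the right side is $3x+1\le9n^{1/3}$. ∎

Under weighted cascade, $b_v\ge1/2$ unless $d^-(v)=1$. This gives the bound $18n^{1/3}$ stated in Section I.

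The order is sharp. Take a complete digraph on $C$ and one source pointing to all of it, so that all probabilities are $1/n$. Then $|R_t|$ is distributed as the size of the component of a fixed vertex in $G(n,1/n)$ [15]. That graph has a component of size $\Omega(n^{2/3})$ with probability $\Omega(1)$ [14]. By symmetry, $\mathbb E|R_t|=\Omega(n^{1/3})$.

**Corollary 1 (Sampling Cost).** For every target, a compressed sample takes expected time and space $\tilde O(n^{1/3})$.

*Proof.* Let $K$ count the deviations in $R_t$. By (3), the expected number of deviations at $v$ is at most $2b_v$. The event $v\in R_t$ does not depend on the in-edges of $v$. Hence $\mathbb EK\le2\chi$.

Only a deviation can lead to a different tree of the forest, so at most $K+1$ trees are visited. Each has at most one omitted default edge. Thus at most $2K+1$ recorded edges lie outside the forest.

Group the runs into climbs. A climb starts at $t$ or through a non-forest edge, and continues through forest edges. There are at most $2K+2$ climbs. Each has $O(\log n)$ runs that stop at the end of a heavy path, and at most one that stops just before a visited vertex. All other runs end at a deviation. So there are $O((K+1)\log n)$ runs, recorded edges and pieces. The searches and the dominator computation [21] add logarithmic factors. ∎

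### C. Variance Reduction

Cheap samples do not suffice when activation is rare. Source integration supplies the missing control on their weights.

**Lemma 5 (Exploration Inequality).** Let $f\ge0$ be a monotone subadditive set function on $C$, and let $y>0$ satisfy $\mathbb Ef(R_u)\le y$ for all $u$. For $0\le\theta\le1/y$,
$$\mathbb E\exp\big(\theta f(R_t)-\theta^2y^2b(R_t)\big)\le e^{\theta y}.$$

*Proof.* Explore $R_t$ by revealing, one at a time, the in-edges of vertices already reached. Consider the Doob martingale of $f(R_t)$.

Suppose $e=(u,v)$ is revealed next and $U$ is the reached set. Let $\Delta$ be the difference between the conditional expectations with $e$ live and with $e$ dead. If $u\in U$, then $\Delta=0$. Otherwise, every vertex gained by making $e$ live has a live path to $u$ that avoids $U$. Such paths use only unrevealed edges. Monotonicity and subadditivity therefore give $0\le\Delta\le\mathbb Ef(R_u)\le y$.

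The martingale increment is $\Delta(\mathbf 1_e-p_e)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, its conditional exponential moment at $\theta$ is at most $\exp(\theta^2y^2p_e(1-p_e))$. By (3), the sum of $p_e(1-p_e)$ over revealed edges is at most $b(R_t)$. The martingale starts at a value at most $y$, so the resulting exponential supermartingale proves the claim. ∎

**Theorem 3 (Range of Integrated Weights).** Suppose $\pi_v\le y$ for all $v$, with $y>0$. For every target,
$$\mathbb E\,e^{w/(4\chi y)}\le2,\qquad \mathbb E(w-\tau(y))_+\le\varepsilon y/n.$$

*Proof.* Apply Lemma 5 to $f=b$, with bound $\chi$ and $\theta=1/(2\chi^2)$. This gives
$$\mathbb E\,e^{b(R_t)/(4\chi^2)}\le e^{1/(2\chi)}.$$
Apply it to $f=\pi$, with $\theta=1/(2\chi y)$. This gives
$$\mathbb E\,e^{w/(2\chi y)-b(R_t)/(4\chi^2)}\le e^{1/(2\chi)}.$$
Cauchy–Schwarz yields the first claim. Integrating the resulting tail bound gives
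$$\mathbb E(w-\tau(y))_+\le8\chi y\,e^{-\tau(y)/(4\chi y)}=\varepsilon y/n.\qquad∎$$

### D. Solution Quality

**Theorem 4 (Solution Quality).** With probability $1-O(n^{-3})$, Algorithm 1 returns a set $B$ with $|B|\le k$ and
$$D(B)\ge(1-1/e-15\varepsilon)\mathrm{OPT}_L.$$

*Proof.* For a call to Select, let $L_\tau=\mathbb E\widehat L$. There are at most $(n+1)^k$ sets of size at most $k$. By Lemma 2 and (2), with probability at least $1-2n^{-5}$ all of them satisfy
$$|\widehat L(B)-L_\tau(B)|\le\varepsilon L_\tau(B)+\varepsilon\Lambda.\tag{5}$$
On this event, the greedy output satisfies
$$L_\tau(B)\ge(1-1/e-2\varepsilon)\max_{|B'|\le k'}L_\tau(B')-2\varepsilon\Lambda.\tag{6}$$
Both loops have $O(\log n)$ iterations, so we may assume (5) for every call.

*Return at line 3.* Here $\tau=1$, and Theorem 1 gives $L_\tau=L$. The stopping test and (5) imply $\Lambda\le2\,\mathrm{OPT}_L$. Then (6) and (1) prove the claim.

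*The second loop.* We maintain that all current activation probabilities are at most $y$. This holds at line 4 by a union bound.

Given the invariant, Theorem 3 bounds the truncation bias at line 6 by $y/40$. Lemma 2, with $\eta=1/20$ and $z=5\ln n$, bounds the sampling error by $y/10$, except with probability $2n^{-5}$ per vertex. So we may assume that all estimates are within $y/8$. Then $Y$ contains every vertex with current $\pi_v>y/2$, which preserves the invariant. Every member of $Y$ has $\pi_v\ge y/4$, also in the original instance.

If the loop breaks, more than $\varepsilon k$ vertices have original activation probability at least $y/4$. Apply (1) to $\lfloor\varepsilon k\rfloor+1\le k$ of them. If the loop ends normally, then $y\le q_{\max}/k\le\mathrm{OPT}_L/k$. In both cases,
$$y\max\{1,\varepsilon k\}\le4\,\mathrm{OPT}_L.\tag{7}$$

*Return at line 11.* Let $D'$ and $L'$ refer to the instance with $B_0$ silenced, and put $O'=\max_{|B|\le k}L'(B)$. By submodularity, the budget $k-|B_0|$ attains at least $(1-\varepsilon)O'$. By Theorem 3, truncation lowers any value of $L'$ by at most $\varepsilon y$. With $\Lambda=\varepsilon ky$, inequalities (6) and (7) give
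$$L'(B_1)\ge(1-1/e-3\varepsilon)O'-12\varepsilon\,\mathrm{OPT}_L.$$

Suppose $v\in\mathrm{CP}(t)$ in some realization. Either $B_0$ saves $t$, or $t$ stays active and $v$ remains on all its live paths. Hence $\mathrm{OPT}_L\le D(B_0)+O'$. Finally,
$$D(B_0\cup B_1)=D(B_0)+D'(B_1)\ge D(B_0)+L'(B_1).$$
These three inequalities prove the claim. ∎

Rescaling $\varepsilon$ solves Problem 1.

### E. Complexity

An *update* inserts an edge, deletes one or changes its probability, keeping the instance normalized. Under weighted cascade, it includes the induced change to all in-edges of the head.

**Theorem 5 (Time Complexity).** The index can be built in $\tilde O(m+n)$ time and updated in $\tilde O(1)$ time. Given the index, Algorithm 1 takes expected time
$$\tilde O\big(\varepsilon^{-3}n^{4/3}\min\{k/\mathrm{OPT}_L,\ n^{1/3}\}\big).$$

*Proof.* Sleator and Tarjan maintain the heavy-path partition in polylogarithmic time per link or cut, using $O(\log n)$ path splits and concatenations [20]. We repeat these operations on our balanced trees.

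An update at $v$ changes its stored products and possibly its default edge. If the default edge changes, first cut $v$ from its parent, if any. Then link the old root along its own default edge if that edge now joins two trees. Last, link $v$ along its new default edge unless this closes a cycle. This restores the forest with $O(1)$ links and cuts. Under weighted cascade, the products at $v$ are powers of $1-1/d^-(v)$ and are computed on demand. Silencing is handled like an update, and the initial index is built by updates.

By (2), a round of the first loop uses $\tilde O(kn/(\varepsilon^2\Lambda))$ samples. The whole loop uses at most $\tilde O(n^{4/3}/\varepsilon^2)$. Since $\tau(y)/y=\tilde O(n^{1/3})$, lines 6 and 10 use $\tilde O(n^{4/3}/\varepsilon^3)$ samples in total. Corollary 1 and Section IV-C give expected time $\tilde O(n^{5/3}/\varepsilon^3)$.

It remains to treat $\mathrm{OPT}_L\ge8k/n^{1/3}$. The first loop then includes a value $\Lambda\in(\mathrm{OPT}_L/8,\mathrm{OPT}_L/4]$. Under (5), the greedy score in that round is at least
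$$(1-1/e)\big((1-\varepsilon)\mathrm{OPT}_L-\varepsilon\Lambda\big)\ge\Lambda.$$
So the algorithm stops after $\tilde O(kn/(\varepsilon^2\mathrm{OPT}_L))$ samples, except with probability $2n^{-5}$. The worst-case bound shows that this exception contributes negligibly. ∎

In particular, when $\mathrm{OPT}_L=\Omega(n)$ and $\varepsilon$ is fixed, a new plan for an evolving network takes only $\tilde O(kn^{1/3})$ time.

## VI. Lower Bounds for Unrestricted Probabilities

### A. Setting

The *directed cycle hypothesis* [22] states that for every $\delta>0$ there is an $\ell$ such that no randomized algorithm detects directed $\ell$-cycles in $M$-edge graphs in time $O(M^{2-\delta})$. Both results below take $k=1$, where $L=D$.

We prepare the input by color coding [23]. Discard isolated vertices, color the rest uniformly in $\mathbb Z_\ell$, and keep the edges that increase the color by one. Split each vertex of color zero into $a$, which keeps its out-edges, and $a'$, which keeps its in-edges. Call $a$ *closed* if it reaches $a'$ in the resulting acyclic graph. A closed vertex yields an $\ell$-cycle. If an $\ell$-cycle exists, some vertex is closed with probability at least $\ell^{-\ell}$.

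Let $\Gamma$ be this graph with each vertex replaced by two *twins* and each edge by four edges. An edge to or from a doubled vertex always means edges to or from both twins. All edges have probability one unless stated otherwise. Blocking one twin then saves at most that twin.

### B. Static Networks

**Theorem 6.** Assume the directed cycle hypothesis and fix $0<\delta<1/2$. No algorithm running in time $O(m^{3/2-\delta})$ finds, with probability at least $2/3$, a vertex $v$ with $D(\{v\})\ge m^{-\delta/2}\mathrm{OPT}_L$. This holds even on acyclic instances with $k=1$ and $\mathrm{OPT}_L\ge1$.

*Proof.* Put $g=\lfloor M^{(1-\delta)/2}\rfloor$ and $h=\lceil M/g\rceil$. Divide the vertices of color zero into $O(M/g)$ groups of size at most $g$. For a group $A$, take $\Gamma$ and a source. For each $a\in A$, add:

- $h$ entries pointing to $a$, each with source probability $1/(gh)$;
- a single gate $v_a$ and a doubled vertex $z_a$, with edges $a'\to v_a\to z_a$;
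- $h$ leaves with edges from $z_a$;
- an edge $c\to z_a$ for every $c\in A\setminus\{a\}$.

One more leaf attached to the source ensures $\mathrm{OPT}_L\ge1$. The instance has $O(M)$ vertices and edges.

Each entry has value $O(M)/(gh)=O(1)$, and each twin or leaf has value at most one. If $a$ is not closed, its gate is active only when some other $c\in A$ is active. Then $c$ reaches $z_a$ directly, so this gate also has value at most one.

Suppose $a$ is closed. With probability at least $1/(eg)$, exactly one of the added entries succeeds and it belongs to $a$. The gate then protects all $h$ leaves of $z_a$. Its value is therefore at least $h/(eg)\ge M^\delta/e$.

For large $M$, the assumed algorithm must thus return the gate of a closed vertex whenever $A$ contains one. One graph search verifies its answer. All groups together take time
$$O\big((M/g)M^{3/2-\delta}\big)=O(M^{2-\delta/2})$$
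for every fixed $\ell$, contradicting the hypothesis. ∎

With the same promise, normalized instances take $\tilde O(m+n^{4/3})$ time by Theorem 5.

### C. Evolving Networks

**Theorem 7.** Assume the directed cycle hypothesis and fix $0<\delta,\rho<1$. No structure with preprocessing time $O(m^{2-\delta})$ and update and query time $O(m^{1-\delta})$ returns a $\rho$-approximate single blocker with probability at least $2/3$. This holds even when $\mathrm{OPT}_L=\Omega(n)$.

*Proof.* Add to $\Gamma$ a source pointing to a decoy with $M$ leaves. Add also a gate with $\lceil(M+2)/\rho\rceil$ leaves. For each $a$ of color zero, insert edges from the source to $a$ and from $a'$ to the gate. Make a query, and delete these edges again.

Every vertex other than the gate has value at most $M+1$, and the decoy attains this value. The gate has value above $(M+2)/\rho$ if $a$ is closed, and zero otherwise. So a correct answer is the gate exactly when $a$ is closed. A majority vote over $O(\log M)$ independent copies of the structure detects $\ell$-cycles in time $O(M^{2-\delta}\log M)$ for every fixed $\ell$, contradicting the hypothesis. ∎

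## VII. Conclusion

On every normalized digraph, a reverse sample has expected branching weight $O(n^{1/3})$. This one bound controls both the cost of a compressed sample and the range of its source-integrated weight. It yields subquadratic blocker selection with polylogarithmic updates in the weighted cascade setting. Under the directed cycle hypothesis, general IC instances admit no nearly linear algorithm.

Our guarantee is relative to $\mathrm{OPT}_L$, and we have not evaluated CSIG experimentally. The sample exponent $1/3$ is sharp, but we do not show that the running-time exponents $4/3$ and $5/3$ are optimal. Whether sparse weighted cascade instances can be solved in nearly linear time remains open.
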